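# A short proof of the mid-point formula for anisotropic diffusion kernels on a reference set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kushnir, Haddad and Coifman that approximates their reference-set diffusion kernel, to second order, by a single Gaussian. The proof consists of one translation and one comparison of quadratic forms. It uses no Fourier transform, convolution formula, matrix inversion lemma or determinant identity. The published prefactor needs a correction: its determinant belongs to the density-normalized kernel and must be inverted for the unnormalized one. We prove both versions, and extend them to sub-manifolds, where the local covariances are singular.

## 1. Introduction

High dimensional measurements are often the image of a few physical parameters under an unknown nonlinear map. Singer and Coifman [2] showed that the local covariances of such data can undo the distortion caused by the map, so that a diffusion map [3] recovers the parameters. Kushnir, Haddad and Coifman [1] required covariances only on a small reference set, and joined two reference points by a two-step path through the data. Related kernels have been applied to linear systems [4] and to two-sample testing [5].

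The main result of [1], Theorem 3.2 there, identifies the two-step kernel. To second order it is a Gaussian whose covariance is the sum of the two local covariances, multiplied by a Jacobian determinant at the mid-point.

The proof in [1] first evaluates the integral of a product of two Gaussians by Fourier transform and inversion. It then expands the resulting ratio of three determinants. The closed form of the integral is well known in spatial statistics [6,7], and there are two other standard routes to it. Paciorek [7] uses the law of a sum of independent normal vectors, which is the convolution formula in probabilistic language. The direct route completes the square with the matrix inversion and matrix determinant lemmas, as in [8]. After either one, the determinants must still be expanded.

In this paper we observe that the closed form is not needed. Completing the square is classical, and our center is the usual Kalman update [9]. However, when this center is written once from each reference point, the cross terms cancel by inspection. The integral that remains is never evaluated: monotonicity places it between two dilates of the mid-point Gaussian. This arrangement of classical ideas is our simplification, and Appendix A contains the entire proof.

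We also treat two matters that the computation in [1] leaves out, namely the density normalization and singular covariances. For these we use the cancellation of odd terms in Laplace's method, which is standard in the analysis of diffusion kernels [3,10]. Expansions of two-step kernels built from radial kernels appear in [11,12].

Section 2 fixes the setting. Section 3 states the mid-point formula and its normalized form, and Section 4 extends both to sub-manifolds. The proofs are in the appendices.

## 2. Diffusion through a reference set

**Problem definition.** Let $X\subseteq\mathbb R^d$ be open, let $f:X\to\mathbb R^D$ be smooth and bi-Lipschitz with constant $L$, and put $Y=f(X)$. Denote by $J(y)$ the Jacobian of $f$ at $f^{-1}(y)$. Its singular values lie in $[L^{-1},L]$. Set

$$C=JJ^T,\qquad G=C^{-1},\qquad j=\sqrt{\det(J^TJ)}.$$

When $d<D$, we interpret $G$ and $J^{-1}$ as Moore–Penrose inverses. We abbreviate $C(a)$ to $C_a$, and likewise for $G$.

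**The kernels.** Let $dy$ be the $d$-dimensional volume on $Y$. For $\varepsilon>0$, the affinity between a reference point $a$ and an observation $y$ is

$$A(a,y)=e^{-\|J^{-1}(a)(y-a)\|^2/\varepsilon}=e^{-(y-a)^TG_a(y-a)/\varepsilon}.$$

Define

$$K(a,b)=\int_Y A(a,y)A(b,y)\,dy,\qquad \omega(a)=\int_YK(a,b)\,db,\qquad W(a,b)=\frac{K(a,b)}{\sqrt{\omega(a)\omega(b)}}. \tag{1}$$

Thus $K$ is the integral [1, Eq. (14)], and $W$ is the matrix [1, Eq. (13)] with its sums replaced by volume integrals. In [1] one letter denotes both.

**Conventions.** The reference points $a,b$ lie in a fixed compact set $Y_0\subset Y$, and $\delta=b-a$. The implied constants, the constants $\gamma>0$, and the thresholds meant by "small" depend only on $f$ and $Y_0$.

## 3. The mid-point formula

In this section $d=D$, so $Y$ is open and the covariances are invertible. The proof in [1] also requires this, since it divides by $\det C_a\det C_b$. Put

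$$m=\frac{a+b}{2},\qquad Q=\delta^T(C_a+C_b)^{-1}\delta. \tag{2}$$

### 3.1. Approximating the two-step kernel

The approximation printed in [1, Eq. (15)] is

$$\sqrt\pi\;j(m)^{-1}e^{-Q/\varepsilon}. \tag{3}$$

Its prefactor cannot be correct for $K$. For $f(x)=2x+\sin x$ on $\mathbb R$ we have exactly $K(a,a)=\sqrt{\pi\varepsilon/2}\,j(a)$. The ratio of this value to (3) is $\sqrt{\varepsilon/2}\,j(a)^2$, which varies with $a$ by a factor of nine. The discrepancy arises in [1, Eq. (B.3)], where the determinants in the Fourier transform should be in the numerator. The corrected statement is as follows.

**Theorem 3.1.** *For small $\|\delta\|$ and every $\varepsilon>0$,*

$$K(a,b)=\Big(\frac{\pi\varepsilon}{2}\Big)^{d/2}j(m)\,e^{-Q/\varepsilon}\Big(1+O(\|\delta\|^2)+O(e^{-\gamma/\varepsilon})\Big). \tag{4}$$

*The last error term is absent when $Y=\mathbb R^d$.*

The proof is in Appendix A.

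The error in (4) is relative, and no relation between $\delta$ and $\varepsilon$ is assumed. The exponentially small term accounts for the boundary of $Y$, which the Fourier argument omits by integrating over all of $\mathbb R^d$.

### 3.2. The density normalization

The determinant in (3) is recovered when the weights $\omega$ are taken into account.

**Lemma 3.2.** *For small $\varepsilon$,*

$$\omega(a)=(\pi\varepsilon)^d\,j(a)^2\,\big(1+O(\varepsilon)\big). \tag{5}$$

The proof is in Appendix B.

Taylor's formula at $m$ gives $j(a)j(b)=j(m)^2(1+O(\|\delta\|^2))$. Dividing (4) by $\sqrt{\omega(a)\omega(b)}$ therefore yields the following.

**Corollary 3.3.** *For small $\|\delta\|$ and $\varepsilon$,*

$$W(a,b)=\frac{(2\pi\varepsilon)^{-d/2}}{\sqrt{\det\big(J^T(m)J(m)\big)}}\;e^{-Q/\varepsilon}\,\Big(1+O(\|\delta\|^2+\varepsilon)\Big). \tag{6}$$

This is the printed formula (3), up to a factor depending only on $d$ and $\varepsilon$. That factor cancels in the normalized graph Laplacian of [1].

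## 4. Extension to sub-manifolds

### 4.1. Singular covariances

When $d<D$, the statement needs three adjustments.

First, $A(a,y)=1$ whenever $y-a$ is normal to $Y$ at $a$, however distant $y$ may be. To make the kernel local, we assume that for some $\kappa>0$

$$q(x,x'):=\big\|J^{-1}(f(x))\,\big(f(x')-f(x)\big)\big\|^2\ \ge\ \kappa\|x'-x\|^2\qquad(x,x'\in X). \tag{7}$$

For $d=D$ this holds automatically with $\kappa=L^{-4}$. In general $J^{-1}J=I$, so

$$q(x,x')=\|x'-x\|^2+O(\|x'-x\|^3) \tag{8}$$

locally uniformly. Hence (7) holds on every sufficiently small patch.

Second, $(a+b)/2$ need not lie on $Y$. Writing $a=f(x-h)$ and $b=f(x+h)$, we take $m=f(x)$. This point differs from $(a+b)/2$ by $O(\|\delta\|^2)$.

Third, in the definition (2) of $Q$ we invert only the $d$ largest eigenvalues of $C_a+C_b$, and replace the others by zero. Such truncated inverses are customary for local covariances; see [13].

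**Theorem 4.1.** *Assume (7), and define $m$ and $Q$ as above. For small $\|\delta\|$ and $\varepsilon$, each of*

$$\Big(\frac{\pi\varepsilon}{2}\Big)^{-d/2}j(m)^{-1}K(a,b)\qquad\text{and}\qquad(2\pi\varepsilon)^{d/2}\,j(m)\,W(a,b)$$

*equals*

$$e^{-Q/\varepsilon}+O\big(\varepsilon\,e^{-\gamma\|\delta\|^2/\varepsilon}\big). \tag{9}$$

*The same holds with $Q$ replaced by $\frac12\|f^{-1}(b)-f^{-1}(a)\|^2$.*

The proof is in Appendix C.

In particular, the relative error is $O(\varepsilon)$ on the diffusion scale $\|\delta\|=O(\sqrt\varepsilon)$.

### 4.2. Synthetic example

The truncation cannot be omitted, even when $C_a+C_b$ is invertible. Take $f(x)=(x,x^3)$ on $(-1,1)$. Condition (7) holds with $\kappa=1/100$, because

$$J^{-1}(f(x))\,\big(f(x')-f(x)\big)=\frac{1+3x^2(x^2+xx'+x'^2)}{1+9x^4}\,(x'-x).$$

Let $a=f(0)$ and $b=f(t)$ with $t\neq0$. Let $N$ be the matrix with columns $(1,0)^T$ and $(1,3t^2)^T$. Then $C_a+C_b=NN^T$ and $\delta=N(2t/3,\,t/3)^T$, so the ordinary inverse gives

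$$\delta^T(C_a+C_b)^{-1}\delta=\tfrac59t^2.$$

By Theorem 4.1, the correct value to leading order is $\frac12t^2$. For $t^2=\lambda\varepsilon$ the two Gaussians differ by the factor $e^{\lambda/18}$, however small $\varepsilon$ is.

## 5. Conclusion

The mid-point formula of [1] rests on two elementary facts. A translation extracts the exponent exactly, and the remaining integral is monotone in $G_a+G_b$, which agrees with $2G_m$ to second order. The density normalization then turns the factor $j(m)$ into the factor $j(m)^{-1}$ of the published statement. On sub-manifolds the corresponding formulas hold once the kernel is local and the inverse is truncated to rank $d$.

## Appendix A. Proof for Theorem 3.1

**Proof.** Let $v=(C_a+C_b)^{-1}\delta$. Then $Q=v^T(C_a+C_b)v$, and

$$c:=a+C_av=b-C_bv.$$

Substitute $y=c+u$ in $K(a,b)$. The two quadratic forms in the exponent add up to

$$(u+C_av)^TG_a(u+C_av)+(u-C_bv)^TG_b(u-C_bv)=u^T(G_a+G_b)u+Q,$$

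since the cross terms are $2u^Tv$ and $-2u^Tv$. Hence

$$K(a,b)=e^{-Q/\varepsilon}\int_{Y-c}e^{-u^T(G_a+G_b)u/\varepsilon}\,du. \tag{A.1}$$

By Taylor's formula at $m$, we have $G_a+G_b=2G_m+O(\|\delta\|^2)$. Since $G_m\succeq L^{-2}I$, it follows that

$$2(1-\eta)G_m\preceq G_a+G_b\preceq2(1+\eta)G_m,\qquad \eta=O(\|\delta\|^2)<1.$$

The integral in (A.1), taken over $\mathbb R^d$, therefore lies between the two numbers

$$\int_{\mathbb R^d}e^{-2(1\pm\eta)\|J^{-1}(m)u\|^2/\varepsilon}\,du=(1\pm\eta)^{-d/2}\Big(\frac{\pi\varepsilon}{2}\Big)^{d/2}j(m).$$

This proves (4) for $Y=\mathbb R^d$.

For general $Y$, note that $c=a+O(\|\delta\|)$, so $Y-c$ contains a fixed ball $\|u\|<r$. Outside this ball the integrand is at most $e^{-(r^2+\|u\|^2)/(L^2\varepsilon)}$. The omitted part of the integral is thus $O(\varepsilon^{d/2}e^{-r^2/(L^2\varepsilon)})$, which gives the last term of (4). □

## Appendix B. Proof for Lemma 3.2

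We use the following pointwise form of Laplace's method.

**Proposition B.1.** *Let $g,\varphi$ be smooth on an open neighborhood $\Omega$ of $0\in\mathbb R^n$. Suppose that $g$ is bounded, $\varphi(0)=0$, and $\varphi(w)\ge\kappa\|w\|^2$ on $\Omega$, with $\kappa>0$. Let $\varphi_2$ be the quadratic Taylor term of $\varphi$ at $0$. Put $E=ge^{-\varphi/\varepsilon}$ on $\Omega$ and $E=0$ elsewhere. Then for all $w\in\mathbb R^n$ and $\varepsilon>0$,*

$$\frac{E(w)+E(-w)}2=g(0)e^{-\varphi_2(w)/\varepsilon}+O\big(\varepsilon e^{-\kappa\|w\|^2/(2\varepsilon)}\big). \tag{B.1}$$

*The constant depends only on $n$, $\kappa$, $\sup|g|$, the radius $r$ of a closed ball about $0$ in $\Omega$, and the $C^4$ norms of $g$ and $\varphi$ on that ball.*

**Proof.** For $\|w\|\ge r$, each of $E(\pm w)$ and $g(0)e^{-\varphi_2(w)/\varepsilon}$ is $O(e^{-\kappa\|w\|^2/\varepsilon})$. This is absorbed by the error term, because $e^{-\kappa r^2/(2\varepsilon)}=O(\varepsilon)$.

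For $\|w\|<r$ and $|t|\le1$, put

$$\psi(t)=\frac{\varphi(tw)}{t^2}=\int_0^1(1-\tau)\,w^T\nabla^2\varphi(\tau tw)\,w\,d\tau,\qquad F(t)=g(tw)e^{-\psi(t)/\varepsilon},$$

where the integral defines $\psi(0)$. Then $F(\pm1)=E(\pm w)$ and $F(0)=g(0)e^{-\varphi_2(w)/\varepsilon}$. Moreover $\psi\ge\kappa\|w\|^2$, $\psi'=O(\|w\|^3)$ and $\psi''=O(\|w\|^4)$. With $s=\|w\|^2/\varepsilon$ we obtain

$$F''=O\big(\varepsilon(s+s^2+s^3)e^{-\kappa s}\big)=O\big(\varepsilon e^{-\kappa s/2}\big).$$

Now use $|F(1)+F(-1)-2F(0)|\le\sup|F''|$. □

In the applications below, $x$ ranges over a compact subset of $X$ and $j\le L^d$, so the constants are uniform. We write $j(x)$ for $j(f(x))$, so that $dy=j(x)\,dx$.

**Proof of Lemma 3.2.** We prove (5) for all $d\le D$ under (7). In the double integral defining $\omega(a)$, put $a=f(x)$, $y=f(x+z)$ and $b=f(x+z+z')$. Then $\omega(a)=\int_{\mathbb R^{2d}}E(w)\,dw$, where $w=(z,z')$ and

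$$g=j(x+z)\,j(x+z+z'),\qquad \varphi=q(x,x+z)+q(x+z+z',x+z).$$

By (7) and (8), $\varphi\ge\kappa\|w\|^2$ and $\varphi_2=\|w\|^2$. Integrating (B.1) gives $\omega(a)=(\pi\varepsilon)^dj(x)^2+O(\varepsilon^{d+1})$. □

## Appendix C. Proof for Theorem 4.1

**Proof.** Put $a=f(x-h)$, $b=f(x+h)$ and $y=f(x+z)$. Then $K(a,b)=\int E(z,h)\,dz$, where

$$g=j(x+z),\qquad\varphi=q(x-h,x+z)+q(x+h,x+z).$$

By (8) and (7),

$$\varphi_2=\|z+h\|^2+\|z-h\|^2=2\|z\|^2+2\|h\|^2,\qquad\varphi\ge\kappa\varphi_2.$$

Also $\int E(-z,-h)\,dz=K(b,a)=K(a,b)$. Applying (B.1) with $w=(z,h)$ and integrating in $z$ gives

$$K(a,b)=\Big(\frac{\pi\varepsilon}2\Big)^{d/2}j(x)\Big(e^{-2\|h\|^2/\varepsilon}+O\big(\varepsilon e^{-\kappa\|h\|^2/\varepsilon}\big)\Big). \tag{C.1}$$

By Appendix B and Taylor's formula,

$$\sqrt{\omega(a)\omega(b)}=(\pi\varepsilon)^dj(x)^2\big(1+O(\varepsilon+\|h\|^2)\big).$$

We divide (C.1) by this quantity, and note that $\|h\|^2e^{-2\|h\|^2/\varepsilon}\le\varepsilon e^{-\|h\|^2/\varepsilon}$ and $\|h\|\ge\|\delta\|/(2L)$. Together with (C.1), this proves both assertions with $2\|h\|^2$ in place of $Q$.

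It remains to compare the two exponents. At $h=0$ the matrix $S=C_a+C_b$ equals $2JJ^T$. It has $d$ eigenvalues in $[2L^{-2},2L^2]$, and the rest are zero. For small $h$ its truncated inverse is

$$\frac1{2\pi i}\oint\zeta^{-1}(\zeta I-S)^{-1}d\zeta,$$

over a fixed contour enclosing that interval but not $0$. Hence $Q$ is smooth in $(x,h)$. It is even in $h$, since changing the sign of $h$ exchanges $a$ and $b$.

Since $\delta=2Jh+O(\|h\|^3)$ and $J^TGJ=I$, the quadratic Taylor term of $Q$ is $(2Jh)^T\frac12G\,(2Jh)=2\|h\|^2$. In particular $Q\ge\|h\|^2$ on a small ball. Proposition B.1 on that ball, with $g=1$ and $\varphi=Q$, gives

$$e^{-Q/\varepsilon}=e^{-2\|h\|^2/\varepsilon}+O\big(\varepsilon e^{-\|h\|^2/(2\varepsilon)}\big),$$

and (9) follows. □
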